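\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\So}{\mathcal{S}_0}
\newcommand{\DK}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\RK}{\mathcal{R}_{\mathrm{KL}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

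\begin{document}
\title[Exact masking of a drift in stochastic flows]{Exact masking of an incompressible drift from linearised expansion rate fields in stochastic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Branicki and Uda proposed calibrating models of Lagrangian transport by matching fields of divergence rates. We show that such fields can lose all trace of the drift. For every smooth periodic incompressible drift in dimension $d\ge2$ we construct a smooth incompressible noise, of arbitrarily small amplitude but with gradients of order one, such that the left Cauchy--Green tensor has exactly the law it has in a driftless isotropic Brownian flow. This holds at every point and over every time interval. The laws of the finite-time Lyapunov exponents, and all linearised divergence rate fields of rotation-invariant probes, are then constant in space, while the trajectories follow the drift. We find the exact threshold: a drift is a zero-noise limit of such flows if and only if the eigenvalues of its rate of strain are everywhere majorised by $\sqrt{1+2/d}$ times the Lyapunov spectrum of the isotropic flow. For the Kullback--Leibler divergence and small Gaussian probes of finite size, the masking persists approximately when the probe is much smaller than the noise amplitude. The deterministic field is recovered when it is much larger.
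\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider a stochastic flow $\{\phi_{s,t}\}$ on $\R^d$ generated by an incompressible drift and a weak incompressible noise. Its trajectories stay near those of the drift over a finite time interval. It is natural to expect that the local stretching along them reflects the drift as well, so that a model which reproduces the stretching at all points and times also reproduces the transport.

Branicki and Uda \cite{BU,BU2} based a programme for Lagrangian uncertainty quantification on this idea. They place a small probability measure around a point $x$, transport it in the frame of the trajectory through $x$, and record its $\varphi$-divergence from the initial measure. This defines a \emph{divergence rate field}. They propose the discrepancy between the fields of two flows as a bound on the prediction error and as a loss function \cite[\S2.2]{BU}, and they relate the linearised fields to finite-time Lyapunov exponents \cite[\S5]{BU}.

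The proposed bound cannot hold as stated. The shears $\pm(\sin x_2,0)$ have the same fields for rotation-invariant initial measures, by reflection, but they transport these measures differently. This is only a two-fold ambiguity, however. It leaves three questions open:
\begin{itemize}[leftmargin=0.9cm]
\item[\bf(i)] Can a weaker bound hold, for instance with some modulus of continuity and up to symmetries and changes of frame?
\item[\bf(ii)] If the fields show no spatial structure, what do they still imply about the drift?
\item[\bf(iii)] Does it help to use initial measures of finite size, without linearising?
\end{itemize}
We show that one and the same family of linearised fields is compatible with every drift whose strain lies below an explicit threshold, at every small noise amplitude, and that the threshold is optimal. We also find the scale at which finite size starts to help.

It has long been known that the one-point motion does not determine the Lyapunov exponents of a stochastic flow (e.g., \cite{Bax}). The closest precedents known to us for the reverse phenomenon are asymptotic. Arnold, Crauel and Wihstutz \cite{ACW} showed that rotational noise removes the effect of the traceless part of a linear drift on the Lyapunov exponents as its intensity tends to infinity. This mechanism is not available at a fixed stretching rate here, because the rotation and the strain of a periodic incompressible field have the same $L^2$ norm. Flandoli and Tahraoui \cite{FT}, and Butori, Flandoli, Luongo and Tahraoui \cite{BFLT}, studied the scaling that we use, in which the noise vanishes while its gradient survives. Their noise is homogeneous and asymptotically isotropic, and its stretching is added to that of any drift present. Ours cancels the strain of the drift exactly, at finite intensity, through a correlation between its own strain and rotation.

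The reference law comes from the theory of isotropic flows and Brownian motions of ellipsoids \cite{LeJan,BH,NRW}. The cancellation is an intertwining in the spirit of \cite{RP}. The noise is built by Nash's method for isometric embeddings \cite{Nash}, applied to second derivatives as in Gromov's treatment of immersions with prescribed curvature \cite{Gromov}. We take only definitions from \cite{BU,BU2}.

Section \ref{s_main} fixes the notation and outlines the results, and section \ref{s_back} collects the background. The construction is carried out in section \ref{s_mask} and shown to be optimal in section \ref{s_opt}. Section \ref{s_fin} treats probes of finite size and an example, and section \ref{s_concl} concludes. Three technical proofs are in the Appendix.

\section{Main results}\label{s_main}

\subsection{Basic setup and notation}
Let $d\ge2$, $\Ic=[t_0,T]$ and $\T^d=\R^d/2\pi\Z^d$. By a \emph{model} we mean an equation
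\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+\sum_{k=1}^m\sigma_k(t,X_t)\circ dW^k_t,\qquad X_t\in\R^d,\quad t\in\Ic,
\end{equation}
whose \emph{drift} $b$ and \emph{noise fields} $\sigma_k$ are smooth, $2\pi$-periodic in space and divergence-free. All drifts below have these properties. Such an equation generates a flow $\phi_{s,t}$ of volume-preserving diffeomorphisms \cite{Kunita}. We denote the deterministic flow of $b$ by $\psi_{s,t}$, and set
\[
a=\sum_k\sigma_k\sigma_k^\top,\qquad S=\tfrac12(\nabla b+\nabla b^\top),\qquad A_{s,t}(x)=D\phi_{s,t}(x),\qquad \Sigma_{s,t}=A_{s,t}A_{s,t}^\top .
\]
Here $(\nabla b)_{ij}=\partial_jb_i$, and $\Sigma_{s,t}$ is the left Cauchy--Green tensor. The It\^o drift of \eqref{sde} is $b+\frac12\dv a$. The Euclidean norm of a tensor is denoted by $|\cdot|$, and $\So$ is the space of traceless symmetric matrices.

A \emph{probe} is an $O(d)$-invariant probability measure $\mu$ on $\R^d$ with a positive density.\footnote{The probe is a law for the displacement from $x$. Localisation at $x$ in \cite{BU} thus corresponds to centring at the origin.} Examples are the standard Gaussian measure $\gamma$ and the Gaussian-regularised uniform measures of \cite[\S4.3]{BU}. The centred two-point motion at scale $\varepsilon>0$ and its linearisation are
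\[
\Phi^{x,\varepsilon}_{s,t}(y)=\frac{\phi_{s,t}(x+\varepsilon y)-\phi_{s,t}(x)}{\varepsilon},\qquad \Phi^{x,0}_{s,t}(y)=A_{s,t}(x)y .
\]
Let $\Pi^{x,\varepsilon}_{s,t}$ be the image of $\mu$ under this random map. For a convex $\varphi$ with $\varphi(1)=\varphi'(1)=0$, the divergence rate field is
\begin{equation}\label{drf}
\mathcal R^\varepsilon_\varphi(x,s,t)=\frac{\mathcal D_\varphi\big(\E\,\Pi^{x,\varepsilon}_{s,t}\,\|\,\mu\big)}{t-s}\in[0,\infty],\qquad \mathcal D_\varphi(\nu\|\mu)=\int\varphi\Big(\frac{d\nu}{d\mu}\Big)d\mu .
\end{equation}
Divergences are invariant under dilations, so this is the field of a probe of size $\varepsilon$. We reserve the symbol $\RK^\varepsilon$ for the case $\mu=\gamma$, $\varphi(u)=u\log u-u+1$. In that case we also use the pathwise divergence of \cite[\S5.1]{BU},
\begin{equation}\label{Kdef}
K_{s,t}(x)=\DK\big(\Pi^{x,0}_{s,t}\,\|\,\gamma\big)=\tfrac12\big(\tr\Sigma_{s,t}(x)-d\big).
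\end{equation}

Finally, for $S\in\So$ with eigenvalues $\mathsf s_1\ge\dots\ge\mathsf s_d$, put
\begin{equation}\label{cstar}
c_*(S)=\max_{1\le r<d}\frac{2(\mathsf s_1+\dots+\mathsf s_r)}{\theta\,r(d-r)},\qquad \theta=\sqrt{1+2/d}.
\end{equation}
For a drift we write $c_*(b)=\max_{t,x}c_*(S(t,x))$.

\subsection{Outline of main results}
Let $\varrho\in\R^d$ have entries $\varrho_i=(d+1-2i)/2$. We call a model \emph{$c$-flat} if every $\Sigma_{s,t}(x)$ has the law it has in an incompressible isotropic Brownian flow with Lyapunov spectrum $c\varrho$ (Definition \ref{flat}).

\begin{itemize}[leftmargin=1cm]
\item[\bf(I)] For every drift $b$, every $c>c_*(b)$ and every $\kappa\in(0,1]$ there is a $c$-flat model with drift $b$ and $a=\kappa I$ (Theorem \ref{mask}). Its fields $\mathcal R^0_\varphi$, for all $\varphi$ and all probes, depend on neither $x$ nor $b$.

\item[\bf(II)] A drift is a zero-noise limit of $c$-flat models if and only if $c\ge c_*(b)$ (Theorem \ref{opt}). In terms of majorisation this condition reads
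\[
\operatorname{spec}S(t,x)\ \prec\ \sqrt{1+2/d}\;\,c\varrho\qquad\text{for all }t,x .
\]
The necessity uses only two scalar fields when $d\le3$, and three when $d\ge4$.

\item[\bf(III)] For the models in (I) and fixed $s<t$, one has $\RK^\varepsilon=\RK^0+O(\varepsilon^2/\kappa)$. If instead $\sqrt\kappa\ll\varepsilon\ll1$, then $\RK^\varepsilon$ approaches the linearised field of $\psi$ for every noise with $a=\kappa I$ (Theorem \ref{finite}). In particular, the discrepancy between the fields $\RK^\varepsilon$ does not control the prediction error through any modulus independent of $\varepsilon$ (Corollary \ref{loss}).
\end{itemize}

\section{General framework and background results}\label{s_back}

Let $\{e_\alpha\}$ be an orthonormal basis of $\So$. Let $\nu_\tau$ be the law of $\bar A_\tau\bar A_\tau^\top$, where
\begin{equation}\label{ref}
d\bar A_\tau=\sum_\alpha e_\alpha\bar A_\tau\circ dW^\alpha_\tau,\qquad \bar A_0=I .
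\end{equation}
This law has all moments. It does not depend on the basis, so it is invariant under orthogonal conjugation. It is the law at time $\tau$ of Dynkin's Brownian motion of ellipsoids of unit determinant, and the Lyapunov spectrum of \eqref{ref} is $\varrho$; see \cite{NRW,LeJan,BH}. These last two facts serve only to interpret our results.

\begin{definition}[\textbf{\textit{Flat model}}]\label{flat}
Let $c>0$. A model is \emph{$c$-flat} if $\Sigma_{s,t}(x)$ has law $\nu_{c(t-s)}$ for all $x$ and all $s<t$ in $\Ic$.
\end{definition}

\begin{rem}\label{polar}
By the polar decomposition and the invariance of the probe, $\Pi^{x,0}_{s,t}$ is the image of $\mu$ under $\Sigma_{s,t}(x)^{1/2}$. The finite-time Lyapunov exponents are the logarithms of the eigenvalues of $\Sigma_{s,t}(x)$, divided by $2(t-s)$. Hence all $c$-flat models have the same fields $\mathcal R^0_\varphi$, the same laws of $\mathcal D_\varphi(\Pi^{x,0}_{s,t}\|\mu)$, and the same laws of the finite-time Lyapunov spectrum. They also share the probe-averaged exponents of \cite[\S5.1]{BU}.
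\end{rem}

\begin{definition}[\textbf{\textit{Gradient covariances}}]
A \emph{covariance} is a tensor $Q=\sum_kG_k\otimes G_k$ with finitely many $G_k\in\R^{d\times d}$, that is, a positive semidefinite form on $\R^{d\times d}$. For an expression $F(G)$ that is homogeneous quadratic in $G$, we write $\av{F(G)}=\sum_kF(G_k)$. This depends only on $Q$, and linearly. We always split $G=E+\Omega$ into symmetric and antisymmetric parts.

A \emph{shear} is a matrix $G=v\xi^\top$ with $v\cdot\xi=0$. We denote by $\Cc$ the convex cone generated by the tensors $G\otimes G$ with $G$ a shear, and by $\Cc^\circ$ its interior within its linear span.
\end{definition}

We use two classical results. First, $\varrho_1+\dots+\varrho_r=r(d-r)/2$, so $c_*(S)\le c$ says that the spectrum of $S$ is majorised by $\theta c\varrho$. By Rado's theorem \cite{MO}, this holds exactly when the spectrum is a convex combination of permutations of $\theta c\varrho$. The second result is the following.

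\begin{theorem}[\textbf{\textit{Nash--Moser}}, {\cite[Part III, Theorem 1.1.3]{Ham}}]\label{NM}
Let $\Nc$ be a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space. Suppose that $D\Nc$ has a smooth tame family of right inverses. Then $\Nc$ has a smooth right inverse on a neighbourhood of each of its values.
\end{theorem}

The spaces $C^\infty(\T^d;\R^q)$ are tame, and nonlinear differential operators between them are smooth tame maps \cite[Part II]{Ham}.

\section{Flat expansion rate fields with a prescribed drift}\label{s_mask}

We allow the rate $c$ to vary, since this costs nothing in the proof.

\begin{theorem}\label{mask}
Let $b$ be a drift, and let $c\in C^\infty(\Ic\times\T^d)$ satisfy $c>c_*(S)$ pointwise. For every $\kappa\in(0,1]$ there are noise fields $\sigma_1,\dots,\sigma_m$ such that the following hold.
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(i)] $a=\kappa I$. Thus each trajectory solves $dX=b(t,X)\,dt+\sqrt\kappa\,d\beta$ for a standard Brownian motion $\beta$.
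\item[\rm(ii)] For all $x$ and $s<t$, the conditional law of $\Sigma_{s,t}(x)$ given the trajectory $X_u=\phi_{s,u}(x)$, $u\ge s$, is $\nu_\tau$ with $\tau=\int_s^tc(u,X_u)\,du$. In particular, the model is $c$-flat if $c$ is constant.
\item[\rm(iii)] $\|\nabla^j\sigma_k\|_\infty\le C_j\kappa^{(1-j)/2}$ for every $j\ge0$.
\end{itemize}
The numbers $m$ and $C_j$ do not depend on $\kappa$. If $b$ and $c$ are autonomous, then so are the $\sigma_k$, and the conclusions hold for all times.
\end{theorem}

\begin{rem}
For any model with $a=\kappa I$, Gronwall's inequality gives
\begin{equation}\label{close}
\sup_{x,\;s<t}\big\|\phi_{s,t}(x)-\psi_{s,t}(x)\big\|_{L^2}\le C(b,\Ic)\sqrt\kappa .
\end{equation}
So the trajectories follow the drift closely. For constant $c$, the tensor $\Sigma_{s,t}(x)$ is nevertheless independent of the trajectory. A variable $c$ produces spurious structures. Given any smooth periodic $c_0>c_*(b)$, take $c(t,\cdot)=c_0\circ\psi_{t_0,t}^{-1}$. Then the law of $\Sigma_{t_0,t}(x)$ tends to $\nu_{c_0(x)(t-t_0)}$ as $\kappa\to0$, whatever the drift.
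\end{rem}

The proof has three parts. We choose a gradient covariance at each point, realise it by vector fields, and compute the resulting law.

\subsection{Choice of the gradient covariance}
For $c>0$ and $S\in\So$, consider the following conditions on a covariance $Q$:
\begin{align}
\av{G_{ij}G_{pl}}&=\av{G_{il}G_{pj}},\label{C1}\\
\av{E_{ij}E_{pl}}&=\frac c2(\delta_{ip}\delta_{jl}+\delta_{il}\delta_{jp})-\frac cd\,\delta_{ij}\delta_{pl},\label{C2}\\
\av{E\Omega-\Omega E}&=2S.\label{C3}
\end{align}
Condition \eqref{C1} says that all $2\times2$ minors average to zero, and it holds on $\Cc$. Condition \eqref{C2} says that $\av{E\otimes E}=c\sum_\alpha e_\alpha\otimes e_\alpha$. Condition \eqref{C3} will cancel the strain of the drift. All three are covariant under orthogonal conjugation.

\begin{prop}\label{alg}
\mbox{}
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(i)] If a covariance satisfies \eqref{C1}--\eqref{C3}, then $c\ge c_*(S)$.
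\item[\rm(ii)] On the open set $\{(c,S):c>c_*(S)\}$ there is a smooth map $(c,S)\mapsto Q(c,S)\in\Cc^\circ$ whose values satisfy \eqref{C1}--\eqref{C3}.
\end{itemize}
\end{prop}

\begin{proof}
(i) We may assume that $S=\operatorname{diag}(\mathsf s_1,\dots,\mathsf s_d)$. For $i\ne j$, conditions \eqref{C1} and \eqref{C2} give
\[
\av{E_{ij}^2}=\frac c2,\qquad \av{E_{ij}^2-\Omega_{ij}^2}=\av{G_{ij}G_{ji}}=\av{G_{ii}G_{jj}}=-\frac cd .
\]
Hence $\av{\Omega_{ij}^2}=\theta^2c/2$. The numbers $p_{ij}=\av{E_{ij}\Omega_{ji}}$ are antisymmetric in $i,j$, and $|p_{ij}|\le\theta c/2$ by the Cauchy--Schwarz inequality. The diagonal of \eqref{C3} reads $\mathsf s_i=\sum_jp_{ij}$. Therefore
\[
\mathsf s_1+\dots+\mathsf s_r=\sum_{i\le r<j}p_{ij}\le\tfrac12\theta c\,r(d-r).
\]

(ii) We first attain equality in all these bounds at once. For each $i<j$ and each sign, let $G^{ij,\pm}$ vanish outside the principal block with indices $i,j$, and on that block let it equal
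\begin{equation}\label{extremal}
\frac12\begin{pmatrix}\pm\sqrt{2/d}&1-\theta\\ 1+\theta&\mp\sqrt{2/d}\end{pmatrix}.
\end{equation}
The block has zero trace and zero determinant, so $G^{ij,\pm}$ is a shear. Sum $G^{ij,\pm}\otimes G^{ij,\pm}$ over all pairs and both signs. For $i<j$ this gives
\[
\av{E_{ij}^2}=\frac12,\qquad \av{E_{ii}E_{jj}}=-\frac1d,\qquad p_{ij}=\frac\theta2,
\]
and $\av{E_{ii}^2}=1-1/d$ for every $i$. The remaining entries in \eqref{C2}, and the off-diagonal entries in \eqref{C3}, vanish either termwise or after summing over the sign. Since $\sum_jp_{ij}=\theta\varrho_i$, this element of $\Cc$ satisfies the conditions with $c=1$ and $S=\theta\operatorname{diag}\varrho$. By scaling, conjugation and Rado's theorem, they can be satisfied in $\Cc$ whenever $c\ge c_*(S)$.

Next, let $Q_0$ be the average of $(v\xi^\top)\otimes(v\xi^\top)$ over orthonormal pairs $(v,\xi)$ with respect to the invariant measure. The action of $O(d)$ on $\So$ is irreducible. Hence, after multiplication by a positive constant, $Q_0$ satisfies the conditions with $c=1$ and $S=0$. A linear functional that is nonnegative on $\Cc$ and vanishes at $Q_0$ vanishes on every generator, so $Q_0\in\Cc^\circ$. If $c_*(S)<c'<c$, adding $(c-c')Q_0$ to a solution for $(c',S)$ gives a solution for $(c,S)$ in $\Cc^\circ$.

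It remains to choose the solution smoothly. Consider the subspace of $\operatorname{span}\Cc$ on which \eqref{C2} holds for some real $c$. There the map $Q\mapsto(c,S)$ is linear, and it is onto because its image contains an open set. A linear right inverse extends each solution in $\Cc^\circ$ to an affine family of solutions for nearby $(c,S)$. Since $\Cc^\circ$ is convex, a partition of unity combines these families.
\end{proof}

\subsection{Realisation by vector fields}

\begin{prop}\label{real}
Let $Q:\Ic\times\T^d\to\Cc^\circ$ be smooth. For every $\kappa\in(0,1]$ there are noise fields such that, at every point,
\begin{equation}\label{jets}
\sum_k\sigma_k\sigma_k^\top=\kappa I,\qquad \sum_k\sigma_k\otimes\nabla\sigma_k=0,\qquad \sum_k\nabla\sigma_k\otimes\nabla\sigma_k=Q .
\end{equation}
Their number does not depend on $\kappa$, they obey the bounds of Theorem \ref{mask}(iii), and they are autonomous if $Q$ is.
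\end{prop}

The middle identity is familiar from gradient Brownian systems \cite{ELL}. As there, we obtain it from an isometric immersion. For $H:\T^d\to\R^q$ and $w\in\R^d$, write $\partial=w\cdot\nabla$ and
\[
\Nc(H)=\big(|\partial H|^2,\;|\partial^2H|^2\big).
\]
This is a pair consisting of a quadratic and a quartic form in $w$, with coefficients in $C^\infty(\T^d)$. Let $\Gamma=\{0,\dots,4\}^d$ and $H_0(x)=(\cos\zeta\cdot x,\sin\zeta\cdot x)_{\zeta\in\Gamma}$. Then
\[
\Nc(H_0)=\sum_{\zeta\in\Gamma}\big((\zeta\cdot w)^2,(\zeta\cdot w)^4\big).
\]

\begin{lem}\label{nash}
Let $\xi\in\Z^d$, $f\in C^\infty(\Ic\times\T^d)$ and $\delta\in(0,1]$. There is a smooth map $H:\Ic\times\T^d\to\R^{2\cdot5^d+2}$, autonomous if $f$ is, such that
\[
\Nc(H)=\delta^2\Nc(H_0)+\big(0,\;f^2(\xi\cdot w)^4\big),\qquad \|\nabla^jH\|_\infty\le C_j\delta^{2-j}\quad(j\ge1).
\]
The constants are uniform in $\delta$, and for $f$ in a bounded subset of $C^\infty$.
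\end{lem}

\noindent\emph{Proof.} See Appendix \ref{app_nash}.

\begin{proof}[Proof of Proposition \ref{real}]
Fix a shear $G=v\xi^\top$ with $\xi\in\Z^d\setminus\{0\}$, and let $H$ be as in Lemma \ref{nash}. The metric $\partial_iH\cdot\partial_jH$ is constant, so its Christoffel symbols $\partial_iH\cdot\partial_{jl}H$ vanish. Differentiating once more gives
\[
\partial_{ip}H\cdot\partial_{jl}H=-\partial_iH\cdot\partial_{pjl}H .
\]
The left side is therefore symmetric in all four indices, and so is determined by $|\partial^2H|^2$:
\[
\partial_{ip}H\cdot\partial_{jl}H=f^2\xi_i\xi_p\xi_j\xi_l+\delta^2\sum_{\zeta\in\Gamma}\zeta_i\zeta_p\zeta_j\zeta_l .
\]
Let $J=(v\xi^\top-\xi v^\top)/|\xi|^2$, so that $J\xi=v$. For each component $H_k$ of $H$ put $\sigma_k=J\nabla H_k$. These fields are divergence-free because $J$ is antisymmetric. They satisfy
\begin{equation}\label{block}
\sum_k\sigma_k\sigma_k^\top=\delta^2a_G,\qquad\sum_k\sigma_k\otimes\nabla\sigma_k=0,\qquad\sum_k\nabla\sigma_k\otimes\nabla\sigma_k=f^2G\otimes G+\delta^2Q_G .
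\end{equation}
Here $a_G=\sum_\zeta J\zeta(J\zeta)^\top$ and $Q_G=\sum_\zeta(J\zeta\zeta^\top)\otimes(J\zeta\zeta^\top)\in\Cc$ are constants that do not depend on $f$.

Shears with integer $\xi$ are dense among all shears: approximate $\xi$ by a rational vector, project $v$, and rescale. They therefore generate a convex cone with interior $\Cc^\circ$. By compactness, finitely many of them, $G_1,\dots,G_n$, generate a cone $\Cc_1$ whose interior in $\operatorname{span}\Cc$ contains the range of $Q$. Every interior point of $\Cc_1$ is a combination of the $G_i\otimes G_i$ with strictly positive coefficients. A linear right inverse and a partition of unity make these coefficients smooth functions of the point.

Consequently, for a small $\delta_0\in(0,1]$ and all $\delta\le\delta_0$,
\[
Q-\delta^2\sum_iQ_{G_i}=\sum_if_i^2\,G_i\otimes G_i ,
\]
with $f_i$ bounded in $C^\infty$ uniformly in $\delta$. Decrease $\delta_0$ so that $\delta_0^2\sum_ia_{G_i}\le I$, and take $\delta=\delta_0\sqrt\kappa$. Collect the fields \eqref{block} for all pairs $(G_i,f_i)$, and append the constant columns of $(\kappa I-\delta^2\sum_ia_{G_i})^{1/2}$. This gives \eqref{jets}, and the bounds follow from Lemma \ref{nash}.
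\end{proof}

\subsection{The law of the Cauchy--Green tensor}

\begin{proof}[Proof of Theorem \ref{mask}]
Apply Proposition \ref{real} to the field $Q(c(t,x),S(t,x))$ given by Proposition \ref{alg}. The middle identity in \eqref{jets} makes the It\^o correction vanish. This gives (i) and (iii), and it remains to prove (ii).

The pair $(X,A)$ solves
\[
dX=b\,du+\sum_k\sigma_k\,dW^k,\qquad dA=\nabla b\,A\,du+\sum_k\nabla\sigma_k\,A\,dW^k ,
\]
with coefficients evaluated at $(u,X_u)$. They are locally Lipschitz with linear growth, so the martingale problem is well posed. By \eqref{jets}, its generator has no mixed derivatives in $X$ and $A$. We can therefore obtain the law of $(X,A)$ in two steps. First solve $dX=b\,du+\sqrt\kappa\,d\beta$. Then solve
\begin{equation}\label{lin}
dA=B(u)A\,du+\sum_lG_l(u)A\,d\widetilde W^l ,
\end{equation}
where $\widetilde W$ is independent of $\beta$, $B(u)=\nabla b(u,X_u)$, and the $G_l(u)$ are the columns of the square root of $Q$ at $(u,X_u)$. Condition on $X$. The coefficients of \eqref{lin} are then continuous deterministic functions.

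For a function $F$ of a symmetric matrix, set
\[
V_GF(\Sigma)=\frac d{dr}\Big|_{r=0}F\big(e^{rG}\Sigma e^{rG^\top}\big).
\]
This operator is linear in $G$, and $[V_G,V_{G'}]=-V_{[G,G']}$. Every shear has square zero, so $\av{G^2}=0$ and \eqref{lin} has the same form in the Stratonovich sense. The generator of $AA^\top$ is therefore $\Lc_u=V_{B(u)}+\frac12\av{V_G^2}$. The generator of $\bar A\bar A^\top$ is $\bar\Lc=\frac12\sum_\alpha V_{e_\alpha}^2$.

The key step is to move the rotations to the left:
\begin{equation}\label{comm}
V_G^2=V_E^2-V_{[E,\Omega]}+V_\Omega\,(2V_E+V_\Omega).
\end{equation}
Since $\nu_\tau$ is invariant under conjugation, $\int V_\Omega F\,d\nu_\tau=0$ for every antisymmetric $\Omega$ and every smooth $F$ whose derivatives grow at most polynomially. Thus the last term of \eqref{comm} integrates to zero, and so does the contribution of the antisymmetric part of $B$. By \eqref{C3}, the middle term of \eqref{comm} cancels the symmetric part of $B$. Using \eqref{C2}, we are left with
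\begin{equation}\label{inter}
\int\Lc_uF\,d\nu_\tau=c(u,X_u)\int\bar\Lc F\,d\nu_\tau\qquad(\tau\ge0).
\end{equation}

Now let $F$ be smooth with compact support. Put $F_u(\Sigma)=\E F(A_{u,t}\Sigma A_{u,t}^\top)$, where $A_{u,t}$ is the propagator of \eqref{lin} and $X$ is still fixed. The derivatives of $F_u$ in $\Sigma$ are bounded, because $A_{u,t}$ has all moments, and $\partial_uF_u=-\Lc_uF_u$. With $\tau(u)=\int_s^uc(r,X_r)\,dr$, identity \eqref{inter} gives
\[
\frac d{du}\int F_u\,d\nu_{\tau(u)}=\int\big(c(u,X_u)\bar\Lc-\Lc_u\big)F_u\,d\nu_{\tau(u)}=0 .
\]
Since $\nu_0=\delta_I$, comparing $u=s$ with $u=t$ yields $\E[F(\Sigma_{s,t}(x))\mid X]=\int F\,d\nu_{\tau(t)}$.
\end{proof}

\section{Optimality of the threshold}\label{s_opt}

We now show that no choice of vanishing noise can mask more strain. No structure such as \eqref{jets} is assumed.

Say that a sequence of models has \emph{zero-noise limit} $b$ if their drifts converge to $b$ in distributions on $(t_0,T)\times\T^d$ and $\tr a\to0$ in $L^1(\Ic\times\T^d)$. The number of noise fields may vary along the sequence. Call a model \emph{weakly $c$-flat} if the fields $\RK^0$ and $\E K$ take, for all $x$ and $s<t$, the values corresponding to $\Sigma_{s,t}(x)\sim\nu_{c(t-s)}$. When $d\ge4$ we require the same of $\Var K$.

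\begin{theorem}\label{opt}
For a drift $b$ and a constant $c>0$, the following are equivalent:
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(i)] $c\ge c_*(b)$;
\item[\rm(ii)] $b$ is a zero-noise limit of $c$-flat models;
\item[\rm(iii)] $b$ is a zero-noise limit of weakly $c$-flat models.
\end{itemize}
\end{theorem}

\begin{rem}
Write $\lambda=c(d-1)/2$ for the top Lyapunov exponent. In the plane, condition (i) says that the largest eigenvalue of $S$ never exceeds $\sqrt2\,\lambda$. In three dimensions it says that the spectral norm of $S$ never exceeds $\sqrt{5/3}\,\lambda$. The masked strain can thus be larger than the observed stretching rate.
\end{rem}

The proof reads conditions \eqref{C2} and \eqref{C3} off the short-time behaviour of the fields. For a model and a point $(s,x)$ with $s<T$, let $G_k=\nabla\sigma_k=E_k+\Omega_k$, let $B=\nabla(b+\frac12\dv a)$, and set
\[
M=B+B^\top+\sum_kG_kG_k^\top,\qquad \Ec=\sum_kE_k\otimes E_k,\qquad \tr\Ec=\sum_k|E_k|^2 .
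\]
Let $\Ec^{\rm sym}$ be the symmetrisation of $\Ec$ in all four indices. Incompressibility gives $2\tr B=\sum_k\tr G_k^2$ and $\tr E_k=0$. Hence
\begin{equation}\label{traces}
\tr M=2\tr\Ec,\qquad \sum_{i,j}\Ec^{\rm sym}_{iijj}=\tfrac23\tr\Ec .
\end{equation}

\begin{lem}\label{short}
As $h\downarrow0$,
\begin{gather*}
h^{-1}\E K_{s,s+h}(x)\to\tr\Ec,\qquad h^{-2}\Var K_{s,s+h}(x)\to2|\Ec|^2,\\
h^{-1}\RK^0(x,s,s+h)\to\tfrac14|M|^2+3|\Ec^{\rm sym}|^2 .
\end{gather*}
The same limits hold for a tensor with law $\nu_{ch}$, with $\Ec$ and $M$ replaced by the $O(d)$-invariant tensors $\bar\Ec=c\sum_\alpha e_\alpha\otimes e_\alpha$ and $\bar M=2c\sum_\alpha e_\alpha^2$.
\end{lem}

\noindent\emph{Proof.} See Appendix \ref{app_short}.

\begin{lem}\label{rigid}
In a weakly $c$-flat model, $M=\bar M$ and $\Ec=\bar\Ec$ at every point.
\end{lem}

\begin{proof}
The first limit in Lemma \ref{short} gives $\tr\Ec=\tr\bar\Ec$. The fully symmetric $O(d)$-invariant tensors of order two form a line, as do those of order four. By \eqref{traces}, the orthogonal projections of $M$ and $\Ec^{\rm sym}$ onto these lines are $\bar M$ and $\bar\Ec^{\rm sym}$. The third limit and Pythagoras' theorem now force $M=\bar M$ and $\Ec^{\rm sym}=\bar\Ec^{\rm sym}$.

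If $d\ge4$, the second limit gives $|\Ec|=|\bar\Ec|$. As operators on $\So$, these two tensors have equal traces and $\bar\Ec$ is a multiple of the identity. Hence $\Ec=\bar\Ec$.

If $d\le3$, consider the quadratic form $q(Z)=(\Ec-\bar\Ec):(Z\otimes Z)$ on symmetric matrices. It vanishes on all matrices $yy^\top$, so it is a linear combination of $2\times2$ minors. It also satisfies $q(Z+rI)=q(Z)$. For $d=2$ it is a multiple of $\det Z$, and hence zero. For $d=3$ it equals $P:\operatorname{cof}Z$ for a symmetric matrix $P$. Differentiating in $r$ gives $P:((\tr Z)I-Z)=0$ for all $Z$. Thus $P=(\tr P)I$, which implies $P=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
If (i) holds, apply Theorem \ref{mask} to the drifts $(1-1/n)b$ with $\kappa=1/n$. This gives (ii), which clearly implies (iii).

Assume (iii). Let $\chi\ge0$ be a test function on $(t_0,T)\times\T^d$ with integral one. For each model in the sequence, form the covariance $\iint\chi\sum_kG_k\otimes G_k$. Periodicity and incompressibility give $\int\tr G_k^2\,dx=0$. By Lemma \ref{rigid},
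\begin{equation}\label{korn}
\int_{\T^d}\sum_k|G_k|^2\,dx=2\int_{\T^d}\tr\bar\Ec\,dx
\end{equation}
at every time. So these covariances are bounded, and a subsequence converges to a covariance $Q$. It satisfies \eqref{C2}.

For any noise field $\sigma$, integration by parts gives
\[
\iint\chi\,\big(\partial_j\sigma^i\partial_l\sigma^p-\partial_l\sigma^i\partial_j\sigma^p\big)=-\iint\sigma^i\big(\partial_j\chi\,\partial_l\sigma^p-\partial_l\chi\,\partial_j\sigma^p\big).
\]
Sum this over the noise fields. By \eqref{korn} and the Cauchy--Schwarz inequality, the right side is $O(\|\tr a\|_{L^1}^{1/2})$, which tends to zero. So $Q$ satisfies \eqref{C1}.

Contracting \eqref{C1} gives $\av{G^2}=\av{G\tr G}=0$. The symmetric part of this identity is $\av{E^2+\Omega^2}=0$. Therefore
\[
\av{GG^\top}=\av{E^2-\Omega^2-[E,\Omega]}=\bar M-\av{[E,\Omega]} .
\]
On the other hand, the It\^o drifts converge to $b$ in distributions. Averaging the identity $M=\bar M$ against $\chi$ thus gives $2S_\chi+\av{GG^\top}=\bar M$, where $S_\chi=\iint\chi S$. Hence $Q$ satisfies \eqref{C3} with $S_\chi$, and Proposition \ref{alg}(i) yields $c\ge c_*(S_\chi)$. Concentrating $\chi$ at a point and using continuity gives (i).
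\end{proof}

\section{Probes of finite size}\label{s_fin}

The fields of \cite{BU} can be computed without linearisation. For the Kullback--Leibler field of a Gaussian probe, the effect of doing so is governed by the ratio $\varepsilon/\sqrt\kappa$.

\begin{theorem}\label{finite}
Let $b$ be a drift.
\begin{itemize}[leftmargin=0.9cm]
\item[\rm(i)] For the models of Theorem \ref{mask} with a constant $c>c_*(b)$,
\[
\big|\RK^\varepsilon(x,s,t)-\RK^0(x,s,t)\big|\le\frac{C\varepsilon^2}{\kappa\sqrt{t-s}},
\]
where $C$ does not depend on $x$, on $s<t$ in $\Ic$, on $\varepsilon>0$ or on $\kappa\in(0,1]$.
\item[\rm(ii)] For arbitrary models with drift $b$ and $a=\kappa I$, and for fixed $x$ and $s<t$,
\[
\RK^\varepsilon(x,s,t)\to\frac{|D\psi_{s,t}(x)|^2-d}{2(t-s)}\qquad\text{as }\varepsilon\to0\text{ and }\kappa/\varepsilon^2\to0 .
\]
\end{itemize}
\end{theorem}

\noindent\emph{Proof.} See Appendix \ref{app_fin}.

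\medskip
For two models, let $\mathfrak L_\varepsilon$ be the integral over $t\in\Ic$ of the supremum over $x$ of the absolute difference of their fields $\RK^\varepsilon(x,t_0,t)$. It dominates the loss of \cite[\S2.2]{BU} for these fields, with exponent one and any spatial probability weight.

\begin{cor}\label{loss}
Let $b^1,b^2$ be any two drifts, with deterministic flows $\psi^1,\psi^2$. For each $\varepsilon\in(0,1]$ there are models with these drifts, whose coefficients are bounded in $C^1$ in space uniformly in $\varepsilon$, such that all the linearised quantities in Remark \ref{polar} coincide and
\[
\mathfrak L_\varepsilon\le C\varepsilon,\qquad \sup_{x,t}\E\big|\phi^i_{t_0,t}(x)-\psi^i_{t_0,t}(x)\big|\le C\sqrt\varepsilon\quad(i=1,2).
\]
\end{cor}

\begin{proof}
Take a constant $c>\max_ic_*(b^i)$ and $\kappa=\varepsilon$ in Theorem \ref{mask}. Then apply Theorem \ref{finite}(i) and \eqref{close}.
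\end{proof}

The loss thus tends to zero while the predictions converge to those of two unrelated flows. A change of frame does not repair this. If $b^2=0$ and $\psi^1$ is not a rigid motion, the two models disagree in the limit about the expected distance between a suitable pair of tracers.

\subsection{Case study}
Consider the steady version of the double gyre of \cite[\S6]{BU}, rescaled to
\[
b=(-\sin x_1\cos x_2,\;\cos x_1\sin x_2).
\]
Its strain has eigenvalues $\pm\cos x_1\cos x_2$, so $c_*(b)=\sqrt2$. Without noise, the largest finite-time Lyapunov exponent equals $1$ at the saddles and $0$ at the centres.

For every $\lambda>1/\sqrt2$, Theorem \ref{mask} gives an arbitrarily small autonomous noise for which this exponent has the same law at all points, and converges in probability to $\lambda$ as the horizon grows. By Theorem \ref{opt}, flat models with vanishing noise cannot achieve any $\lambda<1/\sqrt2$.

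For example, take $\lambda=3/4$, fix a long horizon, and then choose $\kappa$ small. With high probability, a tracer released at a saddle stays near the saddle, one released at a centre stays near the centre, and both record an exponent close to $3/4$.

\section{Conclusions and future work}\label{s_concl}

In the zero-noise limit, flat linearised fields imply exactly one thing about an incompressible drift, namely the majorisation bound $c_*(b)\le c$. An error estimate based on these fields must therefore restrict the noise or use further data.

Our noise is adapted to the drift, and the construction relies on the rotation invariance of the probe. We make no claim about generic noise, about a fixed parametric family of models, or about data from several probes of different shapes. We also do not know whether an arbitrary drift can be masked exactly from a probe of fixed positive size. Theorem \ref{finite} gives masking only up to an error of order $\varepsilon^2/\kappa$.

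\appendix
\section{Further proofs}

\subsection{Proof of Lemma \ref{nash}}\label{app_nash}
At each point, the partial derivatives of $H_0$ of orders one to four are linearly independent. Indeed, a linear relation among them would give a nonzero polynomial of degree at most four vanishing on $\Gamma$, which is impossible. The independence persists for $H$ in a $C^4$ neighbourhood of $H_0$.

Let $H$ lie in this neighbourhood, and let $g_2$ and $g_4$ be a quadratic and a quartic form in $w$ with smooth coefficients. At each point, let $\dot H$ be the solution of least norm of the polynomial identities
\[
\dot H\cdot\partial H=0,\quad \dot H\cdot\partial^2H=-\tfrac12g_2,\quad \dot H\cdot\partial^3H=0,\quad \dot H\cdot\partial^4H=\tfrac12(g_4+\partial^2g_2).
\]
They prescribe the inner products of $\dot H$ with linearly independent vectors, so they can be solved. By the Leibniz rule,
\begin{align*}
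\partial\dot H\cdot\partial H&=\partial(\dot H\cdot\partial H)-\dot H\cdot\partial^2H=\tfrac12g_2,\\
\partial^2\dot H\cdot\partial^2H&=\partial^2(\dot H\cdot\partial^2H)-2\,\partial(\dot H\cdot\partial^3H)+\dot H\cdot\partial^4H=\tfrac12g_4 .
\end{align*}
Thus $D\Nc(H)\dot H=(g_2,g_4)$. This right inverse is a differential operator in $(H,g_2,g_4)$. By Theorem \ref{NM}, $\Nc$ has a smooth right inverse $\Psi$ on a $C^\infty$ neighbourhood of $\Nc(H_0)$.

For an integer $N\ge1$, consider the spiral $H'=N^{-2}fe^{iN\xi\cdot x}$ with values in $\mathbb C=\R^2$. It satisfies
\begin{align*}
|\partial H'|^2&=N^{-2}f^2(\xi\cdot w)^2+N^{-4}(\partial f)^2,\\
|\partial^2H'|^2&=\big(f(\xi\cdot w)^2-N^{-2}\partial^2f\big)^2+4N^{-2}(\xi\cdot w)^2(\partial f)^2 .
\end{align*}
Hence $\Nc(H')=(0,f^2(\xi\cdot w)^4)+N^{-2}r_N$, with $r_N$ bounded in $C^\infty$ uniformly in $N$. Take $N=\lceil N_0/\delta\rceil$ and define, at each time,
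\[
H=\Big(H',\;\delta\,\Psi\big(\Nc(H_0)-(N\delta)^{-2}r_N\big)\Big).
\]
Bounded subsets of $C^\infty(\T^d)$ are relatively compact and are absorbed by every neighbourhood of zero. So for a large fixed $N_0$, all the arguments of $\Psi$ lie in one compact subset of its domain. The second block of $H$ is then smooth in $(t,x)$, and is $O(\delta)$ in every spatial $C^j$ norm. The first block has $\nabla^jH'=O(N^{j-2})$. This proves the bounds. The required identity follows because $\Nc$ is quadratic and additive over blocks. \qed

\subsection{Proof of Lemma \ref{short}}\label{app_short}
Put $U=\Sigma_{s,s+h}(x)-I$. It\^o's formula and the standard moment estimates give
\begin{equation}\label{U}
U=2\sum_kE_k\,(W^k_{s+h}-W^k_s)+O(h)\ \text{ in every }L^p,\ p<\infty,\qquad \E U=hM+o(h).
\end{equation}
The same holds for $\bar A_{ch}\bar A_{ch}^\top-I$, with $\sqrt c\,e_\alpha$ and $\bar M$ in place of $E_k$ and $M$. We use only \eqref{U} and $\det(I+U)=1$.

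The latter identity gives
\[
K=\tfrac12\tr U=\tfrac12\big(\tr U-\log\det(I+U)\big)=\tfrac14|U|^2+O(|U|^3).
\]
Hence the first two moments of $K/h$ converge to those of the squared norm of a centred Gaussian element of $\So$ with covariance $\Ec$. This proves the first two limits.

For the third, let $L_U$ be the density of $N(0,I+U)$ with respect to $\gamma$. Let $\mathsf H_j=\gamma^{-1}\nabla^j\gamma$ be the Hermite tensors. For $|U|\le\frac14$, each derivative of $L_U(y)$ in $U$ is bounded by a polynomial times $e^{|y|^2/10}$, and so lies in $L^3(\gamma)$. Taylor's formula and the heat equation give
\begin{equation}\label{herm}
L_U=1+\tfrac12U:\mathsf H_2+\tfrac18(U\otimes U):\mathsf H_4+O(|U|^3)\quad\text{in }L^3(\gamma).
\end{equation}
Put $P=\frac12M:\mathsf H_2+\frac12\Ec:\mathsf H_4$. By orthogonality of the Hermite polynomials,
\[
\|P\|_{L^2(\gamma)}^2=\tfrac12|M|^2+6|\Ec^{\rm sym}|^2 .
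\]
The complement of the event $\mathcal G=\{|U|\le\frac14\}$ has probability $O(h^j)$ for every $j$. So \eqref{U} and \eqref{herm} imply
\[
\E[L_U\mid\mathcal G]=1+hP+o(h)\ \text{ in }L^3(\gamma),\qquad \E L_U=1+hP+o(h)\ \text{ in }L^1(\gamma).
\]
For $\varphi(u)=u\log u-u+1$ we have $|\varphi(1+z)-z^2/2|\le C|z|^3$ on $z\ge-1$. By convexity,
\[
\int\varphi(\E L_U)\,d\gamma\le\int\varphi\big(\E[L_U\mid\mathcal G]\big)\,d\gamma+\E[K\mathbf 1_{\mathcal G^c}]=\tfrac12h^2\|P\|_{L^2(\gamma)}^2+o(h^2).
\]
The matching lower bound follows from Fatou's lemma, applied along subsequences on which $(\E L_U-1)/h\to P$ almost everywhere. The left side equals $h\,\RK^0(x,s,s+h)$, which proves the third limit. \qed

\subsection{Proof of Theorem \ref{finite}}\label{app_fin}
Let $h=t-s$ and $A=A_{s,t}(x)$. Let $Y\sim\gamma$ be independent of the flow, and put
\[
Y_\varepsilon=\Phi^{x,\varepsilon}_{s,t}(Y)=\int_0^1D\phi_{s,t}(x+u\varepsilon Y)\,Y\,du .
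\]
Denote the density of $Y_\varepsilon$ by $p_\varepsilon$, so that $h\RK^\varepsilon=\DK(p_\varepsilon\|\gamma)$. Since the flow preserves volume, the density of $\Pi^{x,\varepsilon}_{s,t}$ at $Y_\varepsilon$ equals $\gamma(Y)$.

(i) Differentiate the It\^o equation three times in $x$, and use Theorem \ref{mask}(iii) with the Burkholder and Gronwall inequalities. For every finite $p$ this gives, uniformly in $x$ and $\kappa$,
\[
\|D\phi_{s,t}(x)\|_{L^p}\le C,\qquad \|D^j\phi_{s,t}(x)\|_{L^p}\le C\sqrt h\,\kappa^{(1-j)/2}\quad(j=2,3).
\]
The moments of $A^{-1}$ are also bounded, because $\det A=1$. With $\eta=\varepsilon/\sqrt\kappa$ we obtain, in every $L^p$,
\[
Y_\varepsilon=O(1),\qquad Y_\varepsilon-AY=O(\sqrt h\,\eta),\qquad Y_\varepsilon-AY-\tfrac\varepsilon2D^2\phi_{s,t}(x)[Y,Y]=O(\sqrt h\,\eta^2).
\]
Let $g$ be an even function with $|\nabla^2g(z)|\le C_g(1+|z|^2)$. It may depend on the flow but not on $Y$, provided that all moments of $C_g$ are uniformly bounded. The expression $\nabla g(AY)\cdot D^2\phi_{s,t}(x)[Y,Y]$ is odd in $Y$, so it has mean zero. Taylor's formula and H\"older's inequality then give
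\begin{equation}\label{even}
|\E g(Y_\varepsilon)-\E g(AY)|\le C\sqrt h\,\eta^2 .
\end{equation}

With $g_0=\log(p_0/\gamma)$ we have
\begin{equation}\label{split}
\DK(p_\varepsilon\|\gamma)-\DK(p_0\|\gamma)=\DK(p_\varepsilon\|p_0)+\E g_0(Y_\varepsilon)-\E g_0(AY).
\end{equation}
By joint convexity and \eqref{even} with $g(z)=|A^{-1}z|^2$,
\[
0\le\DK(p_\varepsilon\|p_0)\le\E\,\DK\big(\Pi^{x,\varepsilon}_{s,t}\|\Pi^{x,0}_{s,t}\big)=\tfrac12\E\big(|A^{-1}Y_\varepsilon|^2-|Y|^2\big)\le C\sqrt h\,\eta^2 .
\]

It remains to check that \eqref{even} applies to $g_0$. The law of $\Sigma=AA^\top$ is invariant under conjugation, so $AY$ has characteristic function $\zeta\mapsto\E\exp(-\Sigma_{11}|\zeta|^2/2)$. Hence
\[
p_0(z)=(2\pi)^{-d/2}\,\E\big[\omega^{d/2}e^{-\omega|z|^2/2}\big],\qquad \omega=1/\Sigma_{11}\in\big[\,|A|^{-2},|A^{-1}|^2\big].
\]
Let $\E_z$ denote expectation with normalised weight $\omega^{d/2}e^{-\omega|z|^2/2}$. Then
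\[
\nabla^2\log p_0(z)=-\E_z[\omega]\,I+\Var_z(\omega)\,zz^\top .
\]
The factor $e^{-\omega|z|^2/2}$ is nonincreasing in $\omega$, so $\E_z[\omega^j]\le\E_0[\omega^j]\le C$ for $j=1,2$. Thus $g_0$ is even and $|\nabla^2g_0(z)|\le C(1+|z|^2)$. Dividing \eqref{split} by $h$ proves (i).

(ii) By \eqref{close},
\[
\|Y_\varepsilon-D\psi_{s,t}(x)Y\|_{L^2}\le C\big(\varepsilon+\sqrt\kappa/\varepsilon\big)\to0 .
\]
Convexity gives $\DK(p_\varepsilon\|\gamma)\le\frac12(\E|Y_\varepsilon|^2-d)$, and the right side tends to $\frac12(|D\psi_{s,t}(x)|^2-d)$. This number is the divergence of the law of $D\psi_{s,t}(x)Y$ from $\gamma$. Lower semicontinuity of $\DK$ under weak convergence gives the matching lower bound. \qed

\section*{Glossary}
{\small
\begin{itemize}[leftmargin=0.5cm]
\item $\phi_{s,t}$, $\psi_{s,t}$: the flow of \eqref{sde} and the deterministic flow of its drift.
\item $a$, $S$, $\Sigma_{s,t}$: the diffusion matrix, the rate of strain of the drift, and the left Cauchy--Green tensor.
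\item $\mathcal R^\varepsilon_\varphi$, $K_{s,t}$: the divergence rate field \eqref{drf} and the pathwise divergence \eqref{Kdef}.
\item $\nu_\tau$, $\varrho$: the reference law generated by \eqref{ref} and the Lyapunov spectrum of that equation.
\item $c_*$, $\theta$: the threshold and the constant in \eqref{cstar}.
\item $\av{\cdot}$, $\Cc$: averaging with respect to a gradient covariance, and the cone of shear covariances.
\end{itemize}}

\end{document}
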